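# A Short Proof of Economical Weight Discovery in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

Alon, Emek, Feldman and Tennenholtz proved that under shared or routing costs, the hidden edge weights of an edge distinguishable directed acyclic graph with $n$ vertices and $m$ edges can be discovered in $m$ rounds with $m+n-2$ agents. We give a short, self-contained proof with the same bounds. It rests on one fact, obtained by rerouting a single path: for every nonempty set $F$ of edges, some two $(s,t)$-paths have exactly one edge of $F$ in common.

*Key words:* graph discovery, directed acyclic graph, congestion, cost sharing

## 1. Introduction

Imagine a dispatcher who has a map of a one-way road system and wants to know the delay on each road. Her drivers tell her only how long a whole trip took. Lone drivers cannot settle the matter: if a minute is moved from every road leaving a junction to every road entering it, no report changes. Two drivers who travel together can do better, because they slow each other down on precisely the roads they have in common.

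The main theorem of Alon et al. (2014) says that a few such experiments reveal all the delays, unless some two roads can only be used together. The purpose of this note is to prove that theorem more simply.

### 1.1. The Model

Let $G$ be a known directed acyclic graph (DAG) with $n\ge 2$ vertices and $m$ edges; parallel edges are allowed. It has a unique source $s$ and a unique sink $t$, so every vertex and every edge lies on an $(s,t)$-path. Each edge $e$ has a hidden weight $w(e)\ge 0$.

In one *round*, several *agents* are sent along $(s,t)$-paths, which need not be distinct. Each agent reports the total it paid. If $\alpha$ agents use the edge $e$ in that round, the charge for $e$ is as follows.

**Routing costs.** Each of them pays $\alpha\, w(e)$.

**Shared costs.** Each of them pays $w(e)/\alpha$.

A *weight discovery protocol* is a sequence of rounds whose reports determine $w$. The graph is *edge distinguishable* if, for any two distinct edges, some $(s,t)$-path contains exactly one of them. This condition is necessary for discovery, since two edges that always occur together affect the reports only through the sum of their weights.

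### 1.2. Our Results

We reprove Theorem 2 of Alon et al. (2014) in full: for an edge distinguishable DAG, $m$ rounds and $m+n-2$ agents suffice in both cost models (Theorem 1 below).

The original proof recovers the weights along one path at a time. It finds a recoverable edge by choosing a minimal subpath and analyzing two cases for the way its bypasses meet. It then contracts that edge and continues by induction, which requires passing to graphs that may have cycles and simulating their queries in $G$. Finally, it cites the dimension of the cycle space to reduce the number of rounds.

We ask only that each nonzero vector of weights be *detected* by some round. For this it is enough to find two paths whose intersection meets the support of the vector in one edge, and a single rerouting argument provides them. The case analysis, the contractions and the simulation all disappear, and nothing beyond elementary linear algebra is quoted.

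### 1.3. Related Work

The closest work is Alon et al. (2014), whose proof is the only earlier one we know with these bounds. We keep three of its ideas: a round with two agents measures the intersection of their paths; a distinguishing path supplies a bypass; and a basis of one-agent rounds should be completed by two-agent rounds.

Fearnley et al. (2015) study the more general problem of learning the cost functions of a $p$-player congestion game on a DAG, up to an equivalence that preserves payoffs. They use $pm$ queries, each of which is a round in our terminology. Their analysis involves contracting edges, and uses bridges together with paths that are disjoint apart from those bridges. Pairwise intersections of paths also appear in network tomography, where Chen et al. (2007, Theorem 2) derive identifiability from the hypothesis that these intersections have full rank.

The rerouting in Lemma 1 is a classical move from proofs of the two-path case of Menger's theorem (Menger 1927, Whitney 1932). The lemma can also be deduced from that theorem, but we prove it directly. An undirected relative, used by Caporaso and Viviani (2010), is that each edge of a 3-edge-connected graph is the intersection of two cycles. Lemma 2 is the standard argument by vertex potentials. Our contribution is to formulate Lemma 1 for an arbitrary edge set and apply it to the support of an undetected vector.

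### 1.4. Paper structure

Section 2 fixes notation, Section 3 contains the whole proof, and Section 4 comments on other cost models.

## 2. Preliminaries

Identify the vertices with $1,\dots,n$ in a topological order. Then $s=1$, $t=n$, and the vertices increase along every path. A path is regarded as a set of edges. If $a\le b$ are vertices of a path $P$, then $P_{a,b}$ is its subpath from $a$ to $b$; it consists of the edges of $P$ with both ends in the interval $[a,b]$. Concatenation is denoted by $\circ$. For $x\in\mathbb R^{E(G)}$ and $F\subseteq E(G)$, write $x(F)=\sum_{e\in F}x(e)$.

**Reports as linear forms.** A lone agent on $P$ reports $w(P)$. In a round with two agents, one on $P$ and one on $Q$, the first reports

$$w(P)+\lambda\, w(P\cap Q), \tag{1}$$

where $\lambda=1$ for routing costs and $\lambda=-1/2$ for shared costs.

Thus every report is a linear form in $w$. Call $x\in\mathbb R^{E(G)}$ *invisible* to a list of rounds if all their forms vanish at $x$. The invisible vectors form a subspace. Two weight vectors give the same reports exactly when their difference is invisible, so a list of rounds with no nonzero invisible vector is a weight discovery protocol.

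## 3. Weight Discovery

**THEOREM 1** (Alon et al. 2014)**.** *Let $G$ be an edge distinguishable DAG. Under either routing or shared costs, all edge weights of $G$ can be discovered using at most $m$ rounds and at most $m+n-2$ agents in total.*

**Outline.** Lemma 1 shows that two paths can isolate one edge from any nonempty set. Lemma 2 shows that lone agents leave at most $n-2$ dimensions invisible. We then remove these dimensions with one two-agent round each.

**Isolating an edge.** This is the only step that uses edge distinguishability.

**LEMMA 1.** *For every nonempty $F\subseteq E(G)$ there are $(s,t)$-paths $P$ and $Q$ with $|P\cap Q\cap F|=1$.*

*Proof.* Choose $(s,t)$-paths $P,Q$ so that $P\cap Q\cap F$ is nonempty and as small as possible. Such a choice exists because $P=Q$ is allowed. Suppose that this set contains two distinct edges. By edge distinguishability, we may name them $e$ and $f=(u,v)$ so that some $(s,t)$-path $R$ contains $e$ but not $f$.

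Mark the vertices of $P$ and of $Q$. Both paths use $f$, so no marked vertex lies strictly between $u$ and $v$. Since $s$ and $t$ are marked, $R$ has a subpath $R_{a,b}$ with $a\le u$ and $b\ge v$ whose marked vertices are exactly $a$ and $b$. Exchanging the parts of $P$ and $Q$ before $u$, or their parts after $v$, changes neither $P\cap Q$ nor the marks. We may therefore assume that both $a$ and $b$ lie on $P$.

The subpath $R_{a,b}$ contains no edge of $Q$. Indeed, such an edge would have two marked ends and so would go from $a$ to $b$. But the only edge of $Q$ from $[1,u]$ to $[v,n]$ is $f$, and $f\notin R$. Hence the $(s,t)$-path $P'=P_{s,a}\circ R_{a,b}\circ P_{b,t}$ satisfies

$$P'\cap Q=(P\cap Q)\setminus P_{a,b}.$$

Now $f\in P_{a,b}$. On the other hand $e\notin P_{a,b}$, since otherwise $e$ would have both ends in $[a,b]$ and would be an edge of $Q$ in $R_{a,b}$. So $P'\cap Q\cap F$ is a subset of $P\cap Q\cap F$ that contains $e$ but not $f$. This contradicts the choice of $P$ and $Q$. □

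**What lone agents miss.** Let $K$ be the space of all $x\in\mathbb R^{E(G)}$ such that $x(P)=0$ for every $(s,t)$-path $P$, and let $k=\dim K$.

**LEMMA 2.** *We have $k\le n-2$.*

*Proof.* Let $x\in K$. Any two $(s,v)$-paths have the same $x$-weight, as one sees by appending the same $(v,t)$-path to both. Call this weight $\varphi(v)$. Then $\varphi(s)=\varphi(t)=0$, and $x(e)=\varphi(v)-\varphi(u)$ for every edge $e=(u,v)$. Thus $x$ is a fixed linear function of the $n-2$ remaining values of $\varphi$. □

**The protocol.** We now combine the two lemmas.

*Proof of Theorem 1.* The linear forms $x\mapsto x(P)$, over all $(s,t)$-paths $P$, have common kernel $K$. Hence some $m-k$ of them already have common kernel $K$. Begin with the corresponding $m-k$ one-agent rounds.

As long as some $x\neq0$ is invisible to the rounds chosen so far, apply Lemma 1 to $F=\{e: x(e)\ne0\}$. This gives paths with $P\cap Q\cap F=\{e\}$ for some edge $e$. Add a round with one agent on $P$ and one on $Q$. Since $x\in K$, the form (1) takes at $x$ the value

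$$x(P)+\lambda\,x(P\cap Q)=\lambda\,x(e)\ne0 .$$

So the new round lowers the dimension of the invisible space, and after at most $k$ such rounds that space is zero.

The resulting protocol has at most $(m-k)+k=m$ rounds. It uses at most $(m-k)+2k=m+k$ agents, which is at most $m+n-2$ by Lemma 2. □

**Remark:** The construction never consults a report, so all the rounds can be fixed in advance from $G$ alone. The weights are then found by solving one linear system.

## 4. Discussion

Alon et al. (2014) ask how far the agreement between their two congestion models extends. For Theorem 1, the proof shows that very little is needed. Suppose that a lone agent pays $w(e)$ on $e$, while each of two agents pays $(1+\lambda_e)\,w(e)$, where the $\lambda_e$ are known nonzero numbers. They may differ from edge to edge, even in sign. The value in the last display becomes $\lambda_e\,x(e)\neq 0$, so the same bounds hold. The charges for three or more agents play no role.

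Each agent supplies one linear equation, so every protocol needs at least $m$ agents, as Alon et al. observe. We have not addressed the gap between $m$ and $m+n-2$.
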